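# ON DISTRIBUTION-FREE CONFIDENCE BOUNDS FOR CONVEX INTEGRAL FUNCTIONALS OF A PERIODIC DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower confidence bounds that keep their level for every density and every sample size are studied on the $d$-dimensional torus. The functional is either the Fisher information ($m=1$) or the integral of a smooth convex function, with positive definite Hessian, of derivatives of the density of order at most $m$. One such bound is shown to be asymptotically normal and efficient at every positive density of Hölder smoothness $s>2m+d/4$. The best order of the error is then considered on sufficiently large Hölder balls of densities bounded away from zero. It is found for all these functionals when $s\ge m+d/4$, and for the negative entropy ($m=0$) and the Fisher information for all $s>m$. In the last two cases it equals $n^{-3(s-m)/(2s+d)}$ when $s<d/4$.

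2020 *Mathematics Subject Classification.* 62G15, 62G07, 62G20.

*Key words and phrases.* Unbounded functional, one-sided inference, efficiency, minimax rate, entropy, Fisher information.

## 1. Introduction

The estimation of nonlinear functionals of a density has a large literature. Efficient estimators and optimal rates for smooth integral functionals were obtained in [1–5]. The Fisher information and the entropy of densities that may come close to zero were treated in [6–8]. A confidence statement drawn from these results rests on smoothness assumptions that the sample cannot confirm.

In [9], E. Nadaraya and G. Sokhadze studied plug-in estimators of unbounded functionals. Their limit theorem is centred at the value of a truncated functional on the smoothed density, so it is not yet a statement about the unknown value. For a nonnegative convex integrand, however, truncation and smoothing can only decrease the functional. This points to one-sided inference.

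D. L. Donoho [10] showed that, for functionals such as the Fisher information, only one-sided inference is possible without assumptions. He obtained lower bounds by minimizing over a neighbourhood of the empirical distribution. Another approach is to fit a supporting hyperplane and average it over new observations (cf. [11, 12]). It loses the squared error of the fit, typically $n^{-2(s-m)/(2s+d)}$, which is negligible only for $s>2m+d/2$. Limits on the size of distribution-free bounds are given in [13], and tests of convex hypotheses in a Gaussian model are studied in [14]. To our knowledge, the best accuracy of a distribution-free bound has not been determined for either the entropy or the Fisher information.

Let $X_1,\dots,X_n$ be independent observations with a common density on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and fix $\alpha\in(0,1/2)$. We call a statistic $L_n$ a *valid bound* for a functional $\mathfrak M$ if

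$$P_g\{L_n>\mathfrak Mg\}\le\alpha\quad\text{for every density } g. \tag{1}$$

We ask how close a valid bound can come to $\mathfrak Mf$ when the true density $f$ happens to be positive and of smoothness $s$. For the convex functionals of order $m$ described in Section 2, the answers are as follows.

- If $s>2m+d/4$, requirement (1) costs nothing, even in the constant. A single valid bound is asymptotically normal and efficient at all such densities (Theorem 4).
- If $s\ge m+d/4$, the best error on large Hölder balls is of order $n^{-1/2}+n^{-4(s-m)/(4s+d)}$, the rate familiar from estimation (Theorem 3).
- For $\int\varphi(f)$ and $s<d/4$, three rates occur on such balls. They are $n^{-4s/(4s+d)}$ if $\varphi$ is quadratic, $n^{-3s/(2s+d)}$ if $\varphi^{(4)}>0$, and $n^{-8s/(4s+3d)}$ if $\varphi^{(4)}$ is negative somewhere. Theorem 3 also gives the rate for the Fisher information for every $s>1$.

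We construct a polynomial that lies below $\mathfrak M$ at all densities and estimate it without bias. A penalty makes every density with a large variance have a still larger downward bias.

Several ingredients are borrowed. Expansions about a pilot estimator with $U$-statistic corrections come from [2–5], and the variational formula for the score was used in [15]. Taking an extreme of independent estimates is the idea of [16]. Priors with matching moments go back to [17].

## 2. Notation and Conditions

We consider functionals of two kinds.

**(φ)** $\mathfrak Mg=\int\varphi(Dg)\,dx$ if $Dg\in L_1$, and $\mathfrak Mg=\infty$ otherwise. Here $D=(D_1,\dots,D_\nu)\neq0$ consists of differential operators with constant real coefficients, of maximal order $m\ge0$. The function $\varphi:\mathbb R^\nu\to(-\infty,\infty]$ is convex and lower semicontinuous. It is infinitely differentiable, with positive definite Hessian, on an open set containing all values $Df(x)$ of positive $m$ times continuously differentiable functions $f$.

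**(I)** $\mathfrak Mg=\int_{\{g>0\}}|\nabla g|^2/g\,dx$ if $\nabla g\in L_1$, and $\mathfrak Mg=\infty$ otherwise. Here $m=1$.

The case $Dg=g$ of **(φ)** is denoted by **(φ0)**. In this case conditions on the derivatives of $\varphi$ refer to $(0,\infty)$.

Let $C^s$ be the Hölder space with norm $\|\cdot\|_s$: the derivatives of the largest integer order $j<s$ are Hölder continuous with exponent $s-j$. For an integer $j$, let $|v|_j$ be the largest uniform norm of the derivatives of $v$ of orders $0,\dots,j$. For $s>m$ and $B>1$ put

$$\mathcal F=\mathcal F(s,B)=\Big\{f:\ \int f=1,\ \ f\ge1/B,\ \ \|f\|_s\le B\Big\}.$$

This set is convex and compact in the norm $|\cdot|_m$. The letters $f,f_0$ denote elements of $\mathcal F$, and $g$ denotes an arbitrary density. Constants $c,C$, and those in $O(\cdot)$, depend only on $d,s,B,\alpha$ and $\mathfrak M$.

The best error of a valid bound is

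$$\mathcal E_n=\inf\Big\{t\ge0:\ \sup_{f\in\mathcal F}P_f\{L_n<\mathfrak Mf-t\}\le\alpha\ \text{ for some valid }L_n\Big\}.$$

For $s>2m$, the first variation of $\mathfrak M$ at $f$ is the function

$$\psi_f=D^*\nabla\varphi(Df)\ \ \text{in case }(\varphi),\qquad \psi_f=-2\Delta\log f-|\nabla\log f|^2\ \ \text{in case (I)},$$

where $D^*$ is the formal adjoint. It is a smooth function of the derivatives of $f$ up to order $2m$. Hence

$$\|\psi_f\|_\infty\le C,\qquad\|\psi_f-\psi_{f_0}\|_\infty\le C|f-f_0|_{2m}.\tag{2}$$

For $s\le2m$ we set $\psi_f=0$.

Let $Q=[-1,1]^d$. Fix a smooth $\zeta\ge0$, supported in the interior of $Q$, whose integer translates sum to $1$. Then $d\mu=\zeta\,dy$ is a probability measure. Let $1/h$ be a large integer, let $k=h^{-d}$, and let $q$ run over $\{1,\dots,1/h\}^d$. For a function $v$ on the torus write $v_q(y)=v(h(q+y))$, $y\in Q$. Then

$$\int v\,dx=\frac1k\sum_q\int v_q\,d\mu .\tag{3}$$

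Put $l=m$ in case **(φ)** and $l=0$ in case **(I)**, and define

$$\tau=h^{-l},\qquad w=h^{-2(m-l)},\qquad b=h^{s-l}.$$

Thus $wb^2=h^{2(s-m)}$ and $w\tau b=h^{s-2m}$.

For $r\in\{2,3,4\}$ we introduce the following condition. It is used with $r=3$ only when $\tau=1$, and with $r=4$ only in case **(φ)**.

**($\mathfrak M_r$)** For all sufficiently small $h$ and every $f_0\in\mathcal F$ there is a functional

$$P(g)=\frac1k\sum_qP_q(\theta_q(g)),\qquad\theta_q(g)=\int_Qe_q(y)g_q(y)\,dy,$$

with the following properties.

- **(i)** The vector functions $e_q$ have a fixed dimension, have first coordinate $1$, and satisfy $|e_q|\le C\tau$. The $P_q$ are polynomials of degree at most $r$ with coefficients bounded by $C$. Also $|\theta_q(f_0)|\le C$.
- **(ii)** $wP(g)\le\mathfrak Mg$ for every density $g$.
- **(iii)** If $f\in\mathcal F$ and $|f-f_0|_l\le b^{1/2}$, then

$$|\theta_q(f)-\theta_q(f_0)|\le Cb^{1/2},\qquad\mathfrak Mf-wP(f)\le Cwb^2,\qquad\|wP'(f)-\psi_f\|_\infty\le Cw\tau b .$$

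Here $e_q$ is extended by zero outside $Q$, and

$$P'(g)(x)=\sum_q\nabla P_q(\theta_q(g))\cdot e_q(x/h-q)$$

is the kernel of the differential of $P$. Such sums are understood periodically.

## 3. Polynomial Minorants

Let $V\subset L_2(\mu)$ be the space of polynomials of degree less than $s-m$. Let $\Pi$ be the orthogonal projection onto $V$, applied to vectors coordinatewise. All norms on $V$ are equivalent, and $\|\Pi v\|_\infty\le C\|v\|_{L_1(\mu)}$. If $\|\Lambda\|_{s-m}\le C$, Taylor's formula gives $\|\Lambda_q-\Pi\Lambda_q\|_\infty\le Ch^{s-m}$.

We shall need to patch local approximations together. Suppose that $\lambda_q\in V$ and $\|\lambda_q-\Lambda_q\|_\infty\le Ch^{s-m}$, and put

$$\widetilde\Lambda=\sum_q(\zeta\lambda_q)(\cdot/h-q).$$

Let $H\in V$ be the Taylor polynomial of $\Lambda$ at a point $x$. Near $x$, the difference $\widetilde\Lambda-H$ is a sum of a bounded number of terms $(\zeta(\lambda_q-H_q))(\cdot/h-q)$. In each of them $\lambda_q-H_q$ is an element of $V$ of size $O(h^{s-m})$. Therefore, for every derivative $\partial$ of order at most $m$,

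$$\partial\widetilde\Lambda=\partial\Lambda+O(h^{s-2m})\ \text{ if }s>2m,\qquad\partial\widetilde\Lambda=O(h^{s-2m})\ \text{ if }s\le2m.\tag{4}$$

In checking (ii) below we may assume $\mathfrak Mg<\infty$.

**A quartic minorant in case (φ).** Put $a_q(g)=\Pi(Dg)_q\in V^\nu$. For $\lambda\in V^\nu$, integration by parts gives

$$\langle a_q(g),\lambda\rangle=k\int g\,D^*\big[(\zeta\lambda)(\cdot/h-q)\big]\,dx .\tag{5}$$

So $\theta_q(g)=(\int_Qg_q\,dy,\ a_q(g))$ has the form required in (i).

Let $\varphi^*$ be the convex conjugate of $\varphi$. On $V^\nu$ define

$$\Psi(\lambda)=\int\varphi^*(\lambda)\,d\mu,\qquad\Phi(a)=\sup_\lambda\{\langle a,\lambda\rangle-\Psi(\lambda)\}.$$

These functions do not depend on $h$. By the Fenchel–Young inequality,

$$\Phi(a_q(g))\le\int\varphi((Dg)_q)\,d\mu.\tag{6}$$

Let $Z$ be the compact set of values $Df(x)$, $f\in\mathcal F$. By convexity and the inverse function theorem, $\varphi^*$ is smooth with positive definite Hessian near $\nabla\varphi(Z)$, and $\nabla\varphi^*=(\nabla\varphi)^{-1}$ there. Hence $\Psi$ is smooth with positive definite Hessian near the constant polynomials with values in $\nabla\varphi(Z)$, and $\nabla\Psi(\lambda)=\Pi\nabla\varphi^*(\lambda)$.

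The same argument shows that $\Phi$ is smooth near the constants with values in $Z$, with $\nabla\Phi=(\nabla\Psi)^{-1}$. The distance of $a_q(f)$ from these constants tends to zero with $h$, uniformly in $q$ and $f\in\mathcal F$.

Write $a^0=a_q(f_0)$ and set

$$P_q(a)=\sum_{j=0}^3\frac1{j!}\nabla^j\Phi(a^0)[a-a^0]^j-K|a-a^0|^4.\tag{7}$$

For a sufficiently large constant $K$ we have $P_q\le\Phi$ everywhere. In a ball of fixed radius about $a^0$ this follows from Taylor's formula. Outside the ball, $\Phi$ lies above its tangent plane, and the quartic term absorbs the quadratic and cubic terms. Together with (3) and (6), this proves (ii).

To prove (iii), put $\Lambda=\nabla\varphi(Df)$. Then $\|\Lambda\|_{s-m}\le C$ and $\Pi\Lambda_q=\Lambda_q+O(b)$. The function $\lambda\mapsto\lambda\cdot z-\varphi^*(\lambda)$ attains its maximum $\varphi(z)$ at $\nabla\varphi(z)$. Substituting $\Pi\Lambda_q$ in the definition of $\Phi$ therefore gives

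$$\Phi(a_q(f))\ge\int\varphi((Df)_q)\,d\mu-Cb^2.$$

Moreover, $\nabla\Psi(\Pi\Lambda_q)=a_q(f)+O(b)$, so that $\nabla\Phi(a_q(f))=\Lambda_q+O(b)$.

Since $|a_q(f)-a^0|\le Cb^{1/2}$, replacing $\Phi$ by $P_q$ changes the value at $a_q(f)$ by $O(b^2)$ and the gradient by $O(b)$. By (5), $P'(f)=D^*\widetilde\Lambda$ with $\lambda_q=\nabla P_q(a_q(f))$. Now (4) completes the verification of **($\mathfrak M_4$)**.

**Lower degrees in case (φ0).** If $\varphi$ is quadratic on $(0,\infty)$, extend it to $\mathbb R$ as a polynomial, which does not change $\mathfrak M$. Then $\Phi$ is quadratic, and $P_q=\Phi$ gives **($\mathfrak M_2$)**.

If $s\le1$, then $V$ consists of constants, $\Phi=\varphi$, and $a_q(g)\ge0$. When $\varphi^{(4)}\ge0$ we can thus take $K=0$ in (7), which gives **($\mathfrak M_3$)**.

Now let $s>1$ and $\varphi^{(4)}>0$. Fix $q$ and write $g$ for $g_q$. Put

$$u=(f_0)_q,\qquad a=\Pi g,\qquad M=\int g\,d\mu.$$

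Since $g\ge0$, both $a$ and $\nabla a$ are bounded on $Q$ by $CM$.

Let $H(t)=H(y,t)$ be the cubic Taylor polynomial of $\varphi$ at $u(y)$, and let primes denote derivatives in $t$. The integral form of the remainder gives

$$\varphi(t)-H(t)\ge c\,\omega(|t-u|),\quad t\ge0,\qquad\omega(x)=\frac{x^4}{1+x}.\tag{8}$$

The function $\omega$ is increasing and convex on $[0,\infty)$.

Divide $Q$ into cubes of a small side $\varepsilon$, and let $\mathcal A$ be the operator of $\mu$-averaging over these cubes. Define

$$P_q=\int\big[H(a)+H'(a)(g-a)\big]d\mu-K(1+M)\int\big(\mathcal A(g-a)\big)^2d\mu.\tag{9}$$

For fixed $\varepsilon$ and $K$, this is a cubic polynomial with bounded coefficients in a fixed number of integrals of $g$ against bounded functions. We show that $P_q\le\int\varphi(g)\,d\mu$ for suitable $\varepsilon$ and $K$.

Choose $\delta_1\in(0,1/B)$ so that $H$ is convex on $[u-\delta_1,u+\delta_1]$. Then choose $\delta\in(0,\delta_1)$ so that

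$$\varphi'(u-\delta_1)\le H'(t)\le\varphi'(u+\delta_1)\quad\text{for }|t-u|\le\delta.$$

Both choices can be made uniformly in $u\in[1/B,B]$.

Suppose first that $\|a-u\|_\infty\le\delta$. For each $y$, the convex function $\varphi(t)-H(a)-H'(a)(t-a)$ attains its minimum in $[u-\delta_1,u+\delta_1]$. It is nonnegative there, because $\varphi\ge H$ and $H$ is convex. Put $t=g(y)$ and integrate to obtain the required inequality.

Suppose next that $\|a-u\|_\infty>\delta$. We claim that, for small $h$ and $\varepsilon$,

$$\|\mathcal Ag-u\|_{L_1(\mu)}\ge c(1+M),$$

with $c$ independent of $\varepsilon$. If $M\ge2B$, the left side is at least $M-B$. If $M<2B$, the claim follows from

$$\|\Pi(\mathcal Ag-u)\|_\infty\ge\delta-Ch^s-C\varepsilon M\ge\delta/2 .$$

Jensen's inequality, applied to $\varphi$ and then to $\omega$ in (8), now gives

$$\int\varphi(g)\,d\mu\ge\int H(\mathcal Ag)\,d\mu+c(1+M)^3.\tag{10}$$

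Write $\mathcal Ag-a=v+(\mathcal Aa-a)$, where $v=\mathcal A(g-a)$. Then $|v|\le C_\varepsilon M$ and $|\mathcal Aa-a|\le C\varepsilon M$. The function $y\mapsto H'(y,a(y))$ has Lipschitz constant at most $C(1+M)^2$, so

$$\Big|\int H'(a)(\mathcal Ag-g)\,d\mu\Big|\le C\varepsilon(1+M)^3.$$

Expanding the cubic $H$ about $a$, we obtain

$$\int H(\mathcal Ag)\,d\mu\ge\int\big[H(a)+H'(a)(g-a)\big]d\mu-C_\varepsilon(1+M)\int v^2d\mu-C\varepsilon(1+M)^3.$$

Fix $\varepsilon$ so small that the last term is absorbed by the last term of (10), and take $K=C_\varepsilon$. This proves (ii).

For $g=f_q$ as in (iii) we have $g-a=O(b)$ and $g-u=O(b^{1/2})$. Hence (9) equals $\int\varphi(g)\,d\mu+O(b^2)$. Its differential in a direction $v$ is

$$\int H'(a)v\,d\mu+O(b)\|v\|_{L_1(\mu)},$$

and $H'(a)=\varphi'(g)+O(b)$. Summing over $q$ gives $P'(f)=\varphi'(f)+O(b)$. Thus **($\mathfrak M_3$)** holds.

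**A cubic minorant in case (I).** By (3), $\mathfrak Mg=wk^{-1}\sum_q\int|\nabla g_q|^2/g_q\,d\mu$. For $\lambda\in V^d$ put

$$W=\int\big(2\lambda\cdot\nabla g_q-|\lambda|^2g_q\big)d\mu=\int\frac{|\nabla g_q|^2}{g_q}\,d\mu-\int\Big|\lambda-\frac{\nabla g_q}{g_q}\Big|^2g_q\,d\mu,\tag{11}$$

where the last two integrals are taken over $\{g_q>0\}$. We have

$$W=2\langle\lambda,\xi\rangle-\langle\lambda,\Gamma\lambda\rangle,\qquad\xi=\Pi\nabla g_q,\quad\Gamma\lambda=\Pi(g_q\lambda).$$

After integration by parts, all entries of $\xi$ and $\Gamma$ are integrals of $g_q$ against fixed bounded functions. Together with $\int_Qg_q\,dy$ they form the vector $\theta=\theta_q(g)$.

For densities in $\mathcal F$ we have $\Gamma\ge1/B$, and there the maximizer $\lambda^*(\theta)=\Gamma^{-1}\xi$ is a smooth function of $\theta$. Let $\lambda(\theta)$ be its linear Taylor polynomial at $\theta_q(f_0)$, and put $P_q(\theta)=W(\lambda(\theta),\theta)$. This polynomial is cubic, and (ii) follows from (11).

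Let $f$ be as in (iii), and let $\Lambda=\nabla\log f$. Then $\lambda^*$ is the projection of $h\Lambda_q$ onto $V^d$ in $L_2(f_q\mu)$, so $\lambda^*=h\Lambda_q+O(b)$. Also $\lambda-\lambda^*=O(b)$. By (11), $\mathfrak Mf-wP(f)\le Cwb^2$.

Furthermore, $\partial_\lambda W=2\Gamma(\lambda^*-\lambda)=O(b)$. With $\lambda_q=\lambda(\theta_q(f))/h$, the chain rule gives

$$wP'(f)=-2\operatorname{div}\widetilde\Lambda-|\Lambda|^2+O(h^{s-2}),$$

and (iii) follows from (4). We have proved the following statement.

**Theorem 1.** *Condition* **($\mathfrak M_4$)** *holds in case* **(φ)**. *Condition* **($\mathfrak M_3$)** *holds in case* **(I)**. *It also holds in case* **(φ0)** *if $\varphi^{(4)}>0$, or if $\varphi^{(4)}\ge0$ and $s\le1$. Condition* **($\mathfrak M_2$)** *holds in case* **(φ0)** *if $\varphi$ is quadratic.*

## 4. One-Sided Estimation of the Remainder

Assume **($\mathfrak M_r$)** and fix $f_0\in\mathcal F$. We bound the remainder $\mathfrak Mg-\int\psi_{f_0}g$ from below, using $N$ observations.

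Put $\eta^2=\tau^2k/N$ and $\rho=b^2$. Let $h$ be the smallest reciprocal of an integer such that

$$k^{-1/2}(\eta^2+\eta^r)\le\rho.\tag{12}$$

In the cases where it is needed, the equation $k^{-1/2}\eta^j=b^2$ has the solution

$$h_2=N^{-\frac2{4s+d}},\qquad h_3=N^{-\frac3{4s+2d}},\qquad h_4=N^{-\frac4{4s+4m+3d}}\tag{13}$$

for $j=2,3,4$ respectively. Thus $h\ge h_2$ and $h\asymp\max(h_2,h_r)$.

We next introduce a penalty. Write $\theta_q=\theta_q(g)$ and $\theta_q^0=\theta_q(f_0)$, and let $\theta_q^{(1)}$ be the first coordinate of $\theta_q$. Put

$$\pi_q=|\theta_q-\theta_q^0|^r\ \ \text{if }r=2,4,\qquad\pi_q=(1+\theta_q^{(1)})|\theta_q-\theta_q^0|^2\ \ \text{if }r=3.$$

These are polynomials of degree $r$ that are nonnegative on densities. With $A_q=1+|\theta_q|$ we have

$$A_q^r\le C(1+\pi_q).\tag{14}$$

For $r=3$ this uses $|\theta_q|\le C\theta_q^{(1)}$, which holds because $\tau=1$.

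Let $\kappa=1$ if $r=4$, and $\kappa=\rho^{1/2}$ otherwise. Define

$$S=\frac1k\sum_q\pi_q,\qquad\Sigma(g)=\kappa S,\qquad R(g)=P(g)-\Sigma(g)-\frac1w\int\psi_{f_0}g .$$

The functional $R$ is a sum of multiple integrals of bounded symmetric kernels against $g^{\otimes i}$, $i\le r$. Let $U$ be the sum of the corresponding $U$-statistics. We use the following classical result (see [18, Chapters 11–12]).

**Hoeffding's decomposition.** Let $R^{(j)}(g)$ be the kernel of the $j$-th differential of $R$ at $g$. Then $U-R(g)=U_1+\dots+U_r$, where $U_1$ is the centred sample mean of $R'(g)(X_i)$ and

$$E_gU_j^2\le\binom Nj^{-1}E_g\big[R^{(j)}(g)(X_1,\dots,X_j)^2\big].$$

For $j\ge2$, the $q$-th summand of $R^{(j)}(g)$ is bounded by $Ck^{j-1}\tau^jA_q^{r-j}$. It vanishes unless all its arguments lie in the cube $h(q+Q)$, whose probability is at most $A_q/k$. These cubes have bounded overlap. Therefore

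$$E_gU_j^2\le C\eta^{2j}k^{-2}\sum_qA_q^{2r-j}.$$

Since $2-j/r\ge1$, we have $\sum_q\pi_q^{2-j/r}\le(kS)^{2-j/r}$. By (12) and (14), it follows that

$$E_gU_j^2\le C\big(\rho^2+\rho^{2j/r}S^{2-j/r}\big),\qquad2\le j\le r.$$

Similarly, using $\tau/N\le\eta^2/k$,

$$\frac{\|R'(g)\|_\infty}N\le\frac{C\tau}N\big(1+(kS)^{1-1/r}\big)\le C\big(\rho+\rho^{2/r}S^{1-1/r}\big).$$

Let $1/r\le t\le1/2$. The choice of $\kappa$ ensures $\rho^t\le\kappa^{1-t}$, and hence

$$\rho^{2t}S^{1-t}\le\rho^t\Sigma^{1-t}\le\rho^{1/4}(\rho+\Sigma)^{3/4}.$$

Taking $t=j/(2r)$ and $t=1/r$, we obtain, for every density $g$,

$$\frac{\|R'(g)\|_\infty}N+\sum_{j=2}^r(E_gU_j^2)^{1/2}\le C\rho^{1/4}\big(\rho+\Sigma(g)\big)^{3/4}.\tag{15}$$

The variance of $U_1$ may be large, but we need only the following fact. Let $Y$ be a sum of independent centred variables bounded in absolute value by $a$. Then

$$P\{Y\le2a\}\ge1/16.\tag{16}$$

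Indeed, put $v=EY^2$. If $v\le a^2$, Chebyshev's inequality suffices. Otherwise $EY^4\le3v^2+a^2v\le4v^2$, and Hölder's inequality gives $E|Y|\ge\sqrt v/2$. Thus $EY_-\ge\sqrt v/4$, and the Cauchy–Schwarz inequality yields $P\{Y<0\}\ge1/16$.

Apply (16) to $U_1$ and Chebyshev's inequality to $U_2+\dots+U_r$. By (15) and Young's inequality, there is a constant $C_0$ such that, with probability at least $1/32$,

$$U-R(g)\le C\rho^{1/4}\big(\rho+\Sigma(g)\big)^{3/4}\le\Sigma(g)+C_0\rho.$$

Put $T=w(U-C_0\rho)$. On this event, (ii) gives $T\le\mathfrak Mg-\int\psi_{f_0}g$.

Now let $g=f$ be as in (iii). Then $\Sigma(f)\le C\rho$ and $\|\Sigma'(f)\|_\infty\le C\tau b$. Hence the bias of $T$ is $O(w\rho)$, and

$$\|R'(f)\|_\infty\le C\tau b+w^{-1}\|\psi_f-\psi_{f_0}\|_\infty.$$

By (12), $\tau b/\sqrt N=b\eta k^{-1/2}\le\rho$. This controls $U_1$, and (15) controls the other terms. We arrive at the following theorem.

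**Theorem 2.** *Assume* **($\mathfrak M_r$)**, *and let $N$ be sufficiently large. For every $f_0\in\mathcal F$ and every density $g$,*

$$P_g\Big\{T\le\mathfrak Mg-\int\psi_{f_0}g\Big\}\ge\frac1{32}.\tag{17}$$

*If $f\in\mathcal F$ and $|f-f_0|_l\le b^{1/2}$, then*

$$\Big[E_f\Big(T-\mathfrak Mf+\int\psi_{f_0}f\Big)^2\Big]^{1/2}\le Ch^{2(s-m)}+\frac{\|\psi_f-\psi_{f_0}\|_\infty}{\sqrt N}.\tag{18}$$

## 5. Order of Convergence

Define

$$\gamma_2=\min\Big\{\frac12,\frac{4(s-m)}{4s+d}\Big\},\quad\gamma_3=\min\Big\{\gamma_2,\frac{3(s-m)}{2s+d}\Big\},\quad\gamma_4=\min\Big\{\gamma_2,\frac{8(s-m)}{4s+4m+3d}\Big\}.$$

We have $\gamma_3<\gamma_2$ exactly when $s<d/4$, and $\gamma_4<\gamma_2$ exactly when $s<m+d/4$.

**Construction of a valid bound.** From the first $n_0=\lceil n/\log n\rceil$ observations, form a Rosenblatt–Parzen estimator with bandwidth $n^{-1/(2s+d)}$. Use a smooth compactly supported kernel that reproduces polynomials of degree less than $s$. By Taylor's formula and Bernstein's inequality on a fine grid, its uniform error is $O(n^{-s/(2s+d)}\log n)$ with probability tending to one, uniformly on $\mathcal F$.

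Let $f_0$ be the element nearest to this estimator in a finite $1/n$-net of $\mathcal F$ in the uniform norm. The interpolation inequality $|v|_j\le C\|v\|_\infty^{1-j/s}\|v\|_s^{j/s}$ shows that

$$|f-f_0|_j\le n^{-(s-j)/(3s+d)},\qquad0\le j<s,\tag{19}$$

with probability tending to one, uniformly on $\mathcal F$. Since $h\ge n^{-2/(4s+d)}$ for $N\le n$, (19) implies $|f-f_0|_l\le b^{1/2}$.

Let $\overline\psi$ be the mean of $\psi_{f_0}(X_i)$ over the remaining $n'=n-n_0$ observations. From these same observations form $J$ disjoint groups of size $N=\lfloor n'/J\rfloor$, and compute the statistic $T$ from each. Denote the results by $T_1,\dots,T_J$. They are independent given $f_0$, so (17) gives

$$P_g\Big\{\min_jT_j>\mathfrak Mg-\int\psi_{f_0}g\Big\}\le(31/32)^J\quad\text{for every }g.\tag{20}$$

Fix $J$ with $(31/32)^J\le\alpha/2$, and put

$$L_n=\overline\psi-C_1n^{-1/2}+\min_jT_j.$$

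For a sufficiently large $C_1$ this bound is valid, by (2), (20) and Chebyshev's inequality. By (18) and (19), its error is $O_P(n^{-1/2}+h^{2(s-m)})$ uniformly on $\mathcal F$. In view of (13), condition **($\mathfrak M_r$)** therefore implies

$$\mathcal E_n\le Cn^{-\gamma_r}.\tag{21}$$

**Lower estimates of the error.** Let $v\ne0$ be a smooth function with integral zero, supported in a small cube. The function $t\mapsto\mathfrak M(1+tv)$ has positive second derivative at $0$, so its derivative is nonzero at some small $t$. The samples from $1+tv$ and $1+(t+c/\sqrt n)v$ have Kullback–Leibler divergence $O(c^2)$. For small $c$, Pinsker's inequality gives $\mathcal E_n\ge c'n^{-1/2}$.

For the other rates, fix $u>0$ and a smooth positive density $f_*$ that equals $u$ on some cube. In case **(I)** take $f_*=u=1$. Let

$$\beta=\beta_1-\tfrac12(\beta_2+\beta_3),$$

where the $\beta_i$ are translates of one nonzero smooth function with values in $[0,1]$, with disjoint supports in $(0,1)^d$. Then

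$$\int\beta=0,\qquad\int\beta^3>0,\qquad\int\beta|\nabla\beta|^2>0.$$

Consider the cells $h(q+[0,1]^d)$ contained in the cube where $f_*=u$. Their number is of order $k$. For $|t_q|\le1/2$ define the density

$$g_{\mathbf t}=f_*+\frac u\tau\sum_qt_q\,\beta(\cdot/h-q).$$

The $q$-th cell contributes $wk^{-1}G_h(t_q)$ to $\mathfrak Mg_{\mathbf t}$, where

$$G_h(t)=\int_{[0,1]^d}\varphi(uD1+utD_h\beta)\,dy\ \ \text{in case }(\varphi),\qquad G_h(t)=t^2\int\frac{|\nabla\beta|^2}{1+t\beta}\,dy\ \ \text{in case (I)}.$$

Here $D_h$ is obtained from $D$ by multiplying the terms of order $j$ by $h^{m-j}$.

As $h\to0$, the functions $G_h$ converge near $0$, with all derivatives, to a function $G$. We have $G_h'(0)=0$; in case **(φ)** this holds because $\int D_h\beta=0$. Also $G''(0)>0$, since a nonzero operator with constant coefficients cannot annihilate a nonzero compactly supported function.

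We treat three situations together:

- $r=2$, with no further assumption.
- $r=3$, when $\tau=1$ and $G'''(0)\ne0$. Fix a small $t_0$ with $G(t_0)-G(0)<G''(0)t_0^2/2$.
- $r=4$, when **(φ)** holds and $G^{(4)}(0)<0$. Fix a small $t_0$ with $G(t_0)+G(-t_0)-2G(0)<G''(0)t_0^2$.

Take $N=n$ and $h\asymp h_r$, so that $b^2\asymp k^{-1/2}\eta^r$. For $r\ge3$ we may assume $h_r\ge h_2$, since otherwise $\gamma_r=\gamma_2$. Under this assumption $\eta\ge c$. Let $b_1=c_1b$, where $c_1\le1$ is a small constant.

Under each of two priors the $t_q$ are independent and identically distributed. Under prior 1, $t_q=\pm b_1$ with equal probabilities, so that $g_{\mathbf t}\in\mathcal F$ if $B$ is large. Prior 0 is as follows.

- For $r=2$, $t_q=0$.
- For $r=3$, $t_q=t_0$ with probability $b_1^2/(b_1^2+t_0^2)$, and $t_q=-b_1^2/t_0$ otherwise.
- For $r=4$, $t_q=\pm t_0$ with probability $b_1^2/(2t_0^2)$ each, and $t_q=0$ otherwise.

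For $r\ge3$, prior 0 replaces many small bumps by a few tall ones. Its densities need not belong to $\mathcal F$, but (1) applies to them.

The differences of moments $d_j=E_0t_q^j-E_1t_q^j$ vanish for $j<r$. For $j\ge r$ they satisfy $|d_j|\le2b_1^2$, and also $|d_j|\le b_1^j$ when $r=2$.

Let $M_i$ be the mean of $\mathfrak Mg_{\mathbf t}$ under prior $i$. Taylor's formula and the choice of $t_0$ give

$$M_1-M_0\ge cwb_1^2.\tag{22}$$

Since $|G_h(t)-G_h(0)|\le Ct^2$, the variance of $\mathfrak Mg_{\mathbf t}$ under prior 1 is at most $Cw^2b_1^4/k$. Under prior 0 it is zero for $r=2$. For $r\ge3$ it is at most $Cw^2b_1^2/k$, and then $kb^2\ge ck^{1/2}\to\infty$. Consequently, under each prior,

$$|\mathfrak Mg_{\mathbf t}-M_i|\le(M_1-M_0)/4\tag{23}$$

with probability tending to one.

Let $\mathsf Q_0,\mathsf Q_1$ be the two mixture laws of the sample. The probability of each cell is $uh^d$ whatever $\mathbf t$ is, so we may condition on the assignment of observations to cells. The cells are then independent. If a cell contains $K$ observations, their rescaled joint density is

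$$p_i=E_i\prod_{j=1}^K\big(1+t_q\beta(y_j)/\tau\big).$$

Put $\delta=b_1/\tau$. By the arithmetic–geometric mean inequality, $p_1\ge(1-\delta^2)^{K/2}\ge(1+\delta^2)^{-K}$ for small $\delta$. Products of the $\beta(y_j)$ over different sets of indices are orthogonal. Hence

$$\int\frac{(p_0-p_1)^2}{p_1}\le(1+\delta^2)^K\sum_{j\ge r}\binom Kj\tau^{-2j}d_j^2 .$$

The count $K$ is binomial with mean $nuh^d=u\tau^2/\eta^2$. Therefore

$$E\Big[\binom Kj(1+\delta^2)^K\Big]\le\frac{(2u\tau^2/\eta^2)^j}{j!}\,e^{ub_1^2/\eta^2}.$$

The ratio $b^2/\eta^2$ is bounded in all three situations, and $\eta^{-2}$ is bounded when $r\ge3$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence and is additive over the cells. Thus

$$\mathrm{KL}(\mathsf Q_0,\mathsf Q_1)\le Ck\sum_{j\ge r}\frac{(2u)^j}{j!}\,\eta^{-2j}d_j^2\le Ckb_1^4\eta^{-2r}\le Cc_1^4.$$

Choose $c_1$ so that the total variation distance is at most $1/2-\alpha$.

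For any valid bound, (23) shows that the event $\{L_n\le M_0+(M_1-M_0)/4\}$ has $\mathsf Q_0$-probability at least $1-\alpha-o(1)$. Its $\mathsf Q_1$-probability is therefore at least $1/2-o(1)$. Using (23) again, we find $f\in\mathcal F$ with

$$P_f\{L_n\le\mathfrak Mf-(M_1-M_0)/2\}>\alpha .$$

By (22), $\mathcal E_n\ge ch_r^{2(s-m)}$. Together with the case $r=2$ and the estimate $cn^{-1/2}$, this gives

$$\mathcal E_n\ge cn^{-\gamma_r}.\tag{24}$$

It remains to compute the derivatives of $G$. In case **(I)**, $G'''(0)=-6\int\beta|\nabla\beta|^2\ne0$. In case **(φ0)**, $G^{(j)}(0)=u^j\varphi^{(j)}(u)\int\beta^j$, and $u$ is at our disposal. Combining (21), (24) and Theorem 1, we obtain the following result.

**Theorem 3.** *Let $s>m$ and let $B$ be sufficiently large. Then the following hold for all sufficiently large $n$.*

(a) *In case* **(φ)**, *$cn^{-\gamma_2}\le\mathcal E_n\le Cn^{-\gamma_4}$. In particular, $\mathcal E_n\asymp n^{-\gamma_2}$ if $s\ge m+d/4$.*

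(b) *In case* **(I)**, *$\mathcal E_n\asymp n^{-\gamma_3}$.*

(c) *In case* **(φ0)**,

$$\mathcal E_n\asymp\begin{cases}n^{-\gamma_2}&\text{if }\varphi\text{ is quadratic},\\ n^{-\gamma_3}&\text{if }\varphi^{(4)}>0\text{ everywhere},\\ n^{-\gamma_4}&\text{if }\varphi^{(4)}<0\text{ somewhere}.\end{cases}$$

*For $s\le1$, the second rate holds for every nonquadratic $\varphi$ with $\varphi^{(4)}\ge0$.*

For $d\le4$ this settles case **(φ0)** completely. The theorem does not give the exact rate for a nonquadratic $\varphi$ whose fourth derivative is nonnegative and has zeros, when $1<s<d/4$. Nor does it give the exact rate for every integrand with $m\ge1$ when $s<m+d/4$.

## 6. Central Limit Theorem

Let $s>2m+d/4$. Denote by $\mathsf N$ the standard normal distribution function, and put

$$z_\alpha=\mathsf N^{-1}(1-\alpha),\qquad\sigma^2(f)=\operatorname{Var}_f\psi_f(X_1).$$

Use the construction of Section 5 with $J=\lceil\log n\rceil$. Let $\widehat\sigma^2$ be the sample variance of the $n'$ values $\psi_{f_0}(X_i)$, and put

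$$L_n=\overline\psi-\frac{z_\alpha\widehat\sigma+\delta_n}{\sqrt{n'}}+\min_jT_j .\tag{25}$$

We first choose $\delta_n$. For fixed $\delta>0$,

$$\limsup_{n\to\infty}\ \sup_{g,f_0}P_g\Big\{\sqrt{n'}\Big(\overline\psi-\int\psi_{f_0}g\Big)>z_\alpha\widehat\sigma+\delta\ \Big|\ f_0\Big\}\le1-\mathsf N(z_\alpha+\delta/C)<\alpha .$$

To see this, take any sequence of pairs $(g,f_0)$ and pass to a subsequence along which $\operatorname{Var}_g\psi_{f_0}$ converges. The variables are uniformly bounded by (2), so $\widehat\sigma^2$ has the same limit in probability. Lyapunov's theorem applies if this limit is positive, and Chebyshev's inequality applies if it is zero.

The probability in (20) tends to zero. Hence (25) is valid for all large $n$ if $\delta_n\to0$ slowly enough. For the remaining $n$ put $L_n=-\infty$.

Now let $f\in\mathcal F$. Here $h\asymp h_2$ and $4(s-m)/(4s+d)>1/2$. On the event (19), inequality (2) gives $\|\psi_f-\psi_{f_0}\|_\infty\le Cn^{-c}$. The right side of (18) is therefore $O(n^{-1/2-c})$ for some $c>0$. Taking the minimum over the groups costs at most a factor $\sqrt J$. Thus

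$$\min_jT_j=\mathfrak Mf-\int\psi_{f_0}f+o_P(n^{-1/2}).$$

Also $\widehat\sigma\to\sigma(f)$ in probability, and $n_0=o(n)$. It follows that, uniformly on $\mathcal F$,

$$L_n=\mathfrak Mf+\frac1n\sum_{i=1}^n\Big(\psi_f(X_i)-\int\psi_ff\Big)-\frac{z_\alpha\sigma(f)}{\sqrt n}+o_P(n^{-1/2}).\tag{26}$$

Knowledge of $s$ and $B$ is unnecessary. For $i\ge2$, let $L_n^{(i)}$ be the bound constructed for the class $\mathcal F(2m+d/4+1/i,\ i)$. Choose increasing integers $n_i$ such that, for $n\ge n_i$ and all $f$ in this class, the remainder in (26) exceeds $1/(i\sqrt n)$ in absolute value with probability at most $1/i$.

Put $L_n=L_n^{(i)}$ for $n_i\le n<n_{i+1}$, and $L_n=-\infty$ for $n<n_2$. Each $L_n$ is valid. Every positive density in $C^s$ with $s>2m+d/4$ belongs to all but finitely many of these classes, so (26) holds for it.

Finally, we show that the limit law cannot be improved. Let $L'_n$ be any valid bounds, let $\sigma(f)>0$, and let $t'>t\ge0$. Take a smooth $v$ with $\int v=0$ and $\int\psi_fv=1$, and put $g_n=f-t'v/\sqrt n$. Then

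$$\mathfrak Mg_n=\mathfrak Mf-t'/\sqrt n+O(1/n).$$

By (1), the event $\{L'_n>\mathfrak Mf-t/\sqrt n\}$ has probability at most $\alpha$ under $g_n$ for large $n$.

The log-likelihood ratio of the samples from $f$ and $g_n$ is asymptotically normal. Its limiting variance is $I=t'^2\int v^2/f$, and its limiting mean is $I/2$ under $f$ and $-I/2$ under $g_n$. By the Neyman–Pearson lemma, the probability of the same event under $f$ is at most $\mathsf N(\sqrt I-z_\alpha)+o(1)$.

Let $t'\downarrow t$, and let $v$ approach $f(\psi_f-\int\psi_ff)/\sigma^2(f)$ in $L_2$. Then $\sqrt I\to t/\sigma(f)$. This proves the last theorem.

**Theorem 4.** *In cases* **(φ)** *and* **(I)** *there is a sequence of bounds $L_n$, each satisfying* (1), *with the following property. For every $s>2m+d/4$ and every positive density $f\in C^s$, expansion* (26) *holds. In particular,*

$$\sqrt n\,(L_n-\mathfrak Mf)\xrightarrow{d}N\big(-z_\alpha\sigma(f),\ \sigma^2(f)\big).$$

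*If $\sigma(f)>0$, then for every sequence of valid bounds $L'_n$ and every $t\ge0$,*

$$\limsup_{n\to\infty}P_f\Big\{L'_n>\mathfrak Mf-\frac t{\sqrt n}\Big\}\le\mathsf N\Big(\frac t{\sigma(f)}-z_\alpha\Big)=\lim_{n\to\infty}P_f\Big\{L_n>\mathfrak Mf-\frac t{\sqrt n}\Big\}.$$

By Theorem 3, when $m<s<2m+d/4$ no valid bound has error $O_P(n^{-1/2})$ uniformly on large balls $\mathcal F(s,B)$.

## 7. Examples

Theorem 4 applies to each functional in the table. For $s>m$ and sufficiently large $B$, the best error of a valid bound is of order $n^{-\gamma}$.

| Functional | Exponent $\gamma$ |
|---|---|
| $\int f\log f$ | $\min\{\frac12,\frac{3s}{2s+d}\}$ |
| $\int f^2$ | $\min\{\frac12,\frac{4s}{4s+d}\}$ |
| $\int f^p$, $1<p<2$ or $p>3$ | $\min\{\frac12,\frac{3s}{2s+d}\}$ |
| $\int f^p$, $2<p<3$ | $\min\{\frac12,\frac{8s}{4s+3d}\}$ |
| $\int\lvert\nabla f\rvert^2/f$ | $\min\{\frac12,\frac{4(s-1)}{4s+d},\frac{3(s-1)}{2s+d}\}$ |
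| $\int\sqrt{1+\lvert\nabla^mf\rvert^2}$, $m\ge1$ | $\min\{\frac12,\frac{4(s-m)}{4s+d},\frac{8(s-m)}{4s+4m+3d}\}$ |

The first five rows follow from Theorem 3. The first one concerns upper confidence bounds for the Shannon entropy. In the last row, $G^{(4)}(0)=-3u^4\int|\nabla^m\beta|^4<0$, so both (21) and (24) apply with $r=4$. Together with the fourth row, this shows that the threshold $m+d/4$ in Theorem 3(a) cannot be lowered for any $m$.

For instance, let $d=1$ and $s=1/8$. When the class is known, the functionals $\int f^2$, $\int f\log f$ and $\int f^{5/2}$ can all be estimated at the rate $n^{-1/3}$ (see [2, 3, 5]). Their best valid bounds converge at the three different rates $n^{-1/3}$, $n^{-3/10}$ and $n^{-2/7}$.
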